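# How far the Poisson clock can be relaxed in a censored first hitting-time model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Escobar-Bach, Popier and Sahin model a survival time and a censoring time as the crossing times of two compound Poisson processes with a common clock. They identify the intensity and the crossing probabilities from censored data. We show that identification fails once the intensity may be random, however small its coefficient of variation. We construct a Poisson model and a mixed Poisson model that generate exactly the same data, while their survival functions are at uniform distance arbitrarily close to 1. Such pairs are necessarily heavily censored. They exist with ties recorded, for jumps bounded away from zero, and with ties unrecorded, for jump densities that charge every neighbourhood of zero. In contrast, take an unknown deterministic intensity function, arbitrary non-negative jumps and unrecorded ties. The intensity is then identified up to a constant factor if and only if the observed time and the censoring indicator are dependent. An unknown renewal clock is also identified, under either of two explicit sets of conditions.

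*Some key words:* Survival analysis, dependent censoring, first hitting-time model, frailty, identifiability.

## 1 Introduction

The law of a survival time $T$ cannot be recovered from right-censored data unless its dependence on the censoring time $C$ is restricted [17]. Without restrictions, only the bounds of Peterson [14] are available. Identification can be restored by parametric copulas and margins [4] or by covariates [12, 16]. It can also be restored by describing the mechanism that produces the two times, as first hitting-time models do.

Escobar-Bach, Popier and Sahin [8] follow the last route. In their model, $T$ and $C$ are the times at which two non-decreasing compound Poisson processes reach fixed thresholds. The jump sizes are independent, but the processes jump at the same instants, so that $T$ and $C$ are dependent and can be tied. For three classes of jump laws, Theorem 4.8 of [8] identifies the Poisson intensity and the crossing probabilities of the cumulated jumps. The proof uses the fact that all individuals share one constant intensity. In the application of [8], the jump times are the times of blood tests on poisoned patients. Their rate may change over time, their spacings need not be exponential, and some patients may be tested more often than others.

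These three departures lead to inhomogeneous Poisson clocks, which are classical in shock models [2], to renewal clocks, and to mixed Poisson clocks, that is, to a frailty. Identification with unobserved heterogeneity is usually obtained from covariates [1, 5, 12], which are absent here. The closest result for an unknown clock is due to Gueye, Helali and Wade [10]. They treat a Marshall–Olkin model with an unspecified common time scale, which corresponds to geometric numbers of jumps before crossing. In that model the observed time is independent of the censoring indicator.

In this paper we examine how far the identification result of [8] extends to these clocks. Our main result, Theorem 4.3, is a counter-example for the mixed Poisson clock. A model satisfying the assumptions of [8] can generate the same data as a model with an arbitrarily concentrated frailty, while the two survival functions differ by almost 1. Over such models, no estimator has a smaller worst-case asymptotic error than the constant $1/2$.

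The usual argument for the non-identifiability of a frailty absorbs it into a free baseline hazard. That argument is not available here, because the clock is homogeneous given the frailty. The frailty has to be absorbed exactly by the laws of two independent sequences of i.i.d. jumps.

The other two clocks behave differently. Theorem 5.1 shows that an inhomogeneous Poisson clock is identified up to scale, without recorded ties, exactly when the observed time and the indicator are dependent. This is the complement of the situation in [10]. Under a mild condition on the jumps, the law of $T$ is then identified, although neither the clock nor the jump laws are parametric. Theorem 5.2 identifies an arbitrary renewal clock in two settings.

Section 2 introduces the model, and Section 3 shows how to build jump laws with prescribed crossing probabilities. Section 4 contains the counter-examples and Section 5 the positive results. The proofs are gathered in Section 6.

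## 2 Model and settings

Let $(X_n)$ and $(Z_n)$ be independent i.i.d. sequences of non-negative jumps, with $p=\mathbb P[X_1=0]<1$ and $q=\mathbb P[Z_1=0]<1$. For fixed thresholds $x,z>0$, put
$$K=\min\{n: X_1+\dots+X_n\ge x\},\qquad M=\min\{n: Z_1+\dots+Z_n\ge z\}.$$
We call $a_n=\mathbb P[K>n]$ and $b_n=\mathbb P[M>n]$ the *crossing sequences*. They are denoted $c_{n,X}$ and $c_{n,Z}$ in [8].

A *clock* is a random sequence $0<\tau_1<\tau_2<\cdots$ independent of the jumps. The two durations are
$$T=\tau_K,\qquad C=\tau_M .$$
One observes $Y=\min(T,C)$ and an indicator $\Delta$, under one of the two schemes of [8].

- **Model I:** $\Delta=0$ if $T>C$, and $\Delta=1$ if $T\le C$.
- **Model II:** $\Delta=0$ if $T>C$, $\Delta=1$ if $T<C$, and $\Delta=2$ if $T=C$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process. We consider four types of clocks.

- *Poisson:* $\tau_n=\Gamma_n/\lambda$ for a constant $\lambda>0$. This is the model of [8].
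- *Mixed Poisson:* $\tau_n=\Gamma_n/\xi$, where the frailty $\xi>0$ is independent of $(\Gamma_n)$.
- *Inhomogeneous Poisson:* $\tau_n=\inf\{t:\Lambda(t)\ge\Gamma_n\}$, where $\Lambda:[0,\infty)\to[0,\infty)$ is continuous, non-decreasing and unbounded, with $\Lambda(0)=0$.
- *Renewal:* the spacings $\tau_n-\tau_{n-1}$, with $\tau_0=0$, are i.i.d. and strictly positive.

A *specification* $\mathcal S$ consists of the law of the clock and the two jump laws. Two specifications are *equivalent* in Model I or II if they give the same law to $(Y,\Delta)$. Throughout, primes refer to a second specification $\mathcal S'$ and never to derivatives.

We use two of the classes of jump laws defined in [8].

- **Class $F_1$.** The jump is almost surely larger than a positive constant.
- **Class $F_2$.** The jump has a density that charges every neighbourhood of $0$, and some convolution power of this density is non-decreasing between $0$ and the threshold.

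We also use the following condition.

- **(A).** $p=0$, $\ \mathbb P[T>C]>0$, and $b_n>0$ whenever $a_n>0$.

The last requirement says that censoring does not hide the largest values of $K$. Condition (A) holds, for instance, when both jump laws are exponential.

## 3 Analysis of the crossing sequences

Put $J=\min(K,M)$ and $r_n=a_nb_n=\mathbb P[J>n]$. Let $m=\sup\{n:r_{n-1}>0\}\le\infty$ be the *horizon*. For $n\le m$, define the hazards $h_n=1-a_n/a_{n-1}$ and $k_n=1-b_n/b_{n-1}$.

We have $Y=\tau_J$, and $(J,\Delta)$ is independent of the clock. In Model II, the probabilities $g_{\delta,n}=\mathbb P[J=n,\Delta=\delta]$ are
$$g_{0,n}=r_{n-1}(1-h_n)k_n,\qquad g_{1,n}=r_{n-1}h_n(1-k_n),\qquad g_{2,n}=r_{n-1}h_nk_n .\tag{1}$$
Model I merges the last two. Since $r_n+g_{0,n}=a_nb_{n-1}$, in both models we have the product-limit formulas
$$\frac{a_n}{a_{n-1}}=\frac{r_n+g_{0,n}}{r_{n-1}},\qquad \frac{b_n}{b_{n-1}}=\frac{r_n}{r_n+g_{0,n}},\tag{2}$$
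whenever the denominators are positive.

The first lemma follows from an inequality of Esary, Marshall and Proschan [7]. Part (i) is also Lemma 7.1 of [8].

**Lemma 3.1.** Every crossing sequence has the following properties.

(i) If $0<a_n<1$, then $a_{n+1}<a_n$.

(ii) $a_{n+1}\le a_1a_n$, so that $h_n\ge h_1$.

(iii) $a_n\ge p^n$ and $a_n^{1/n}\to p$. If all $a_n$ are positive, then $a_{n+1}/a_n\to p$.

**Lemma 3.2.** Let $\gamma$ be the value of $\mathbb P[\Delta=0\mid J=n]$ at $n=m$ if $m<\infty$, and its limit as $n\to\infty$ otherwise. This limit exists, and (A) holds if and only if $\gamma=0<\mathbb P[\Delta=0]$.

By Lemma 3.1, not every non-increasing sequence is a crossing sequence, so we need sufficient conditions. By scaling we may take the threshold equal to 1. For a density $f$ on $(0,\infty)$, write $c_n(f)=\int_0^1 f^{*n}$.

**Definition 3.3.** Let $2\le \ell<m<\infty$. A sequence $(c_n)$ has *window* $(\ell,m)$ if $c_n=1$ for $n<\ell$ and $c_n=0$ for $n\ge m$. It is *stable* if there exist

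- a box $Q=\prod_{n=\ell}^{m-1}[\theta_n^-,\theta_n^+]$, and
- an $L^1$-continuous family $(f_\theta)_{\theta\in Q}$ of smooth probability densities supported in $[1/m,\,1/(\ell-1)]$,

such that, for $\ell\le n<m$, the difference $c_n(f_\theta)-c_n$ is strictly negative on one of the faces $\{\theta_n=\theta_n^\pm\}$ and strictly positive on the other.

**Lemma 3.4.** (i) A sequence with window $(\ell,\ell+1)$ and $0<c_\ell<1$ is stable.

Now let $(c_n^\varepsilon)$ have a fixed window $(\ell,m)$, and let $\varepsilon\downarrow0$ along a sequence. Then $(c_n^\varepsilon)$ is stable for small $\varepsilon$ in each of the following cases.

(ii) For $\ell\le n<m$, $\ \varepsilon^{-(m-n)}(1-c^\varepsilon_n)$ has a limit in $(0,\infty)$.

(iii) For $\ell\le n<m$, $\ \varepsilon^{-B_n}c_n^\varepsilon$ has a limit in $(0,\infty)$, where $0=B_{\ell-1}<B_\ell<\dots<B_{m-1}$ is a strictly convex sequence.

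**Lemma 3.5.** Let $(c_n)$ be stable with window $(\ell,m)$.

(i) It is the crossing sequence of a law in $F_1$ with a smooth density.

(ii) There is $\kappa>0$ with the following property. Let $(\tilde c_n)$ be a positive sequence such that $\tilde c_n=1$ for $n<\ell$, $\ |\tilde c_n-c_n|\le\kappa$ for $\ell\le n\le m$, and
$$\tilde c_{n+1}\le\Big(\frac{\tilde c_n}{(n+1)(n+2)}\Big)^{n+1}\qquad\text{for } n\ge m .\tag{3}$$
Then $(\tilde c_n)$ is the crossing sequence of a law in $F_2$.

## 4 Non-identifiability with a random intensity

The next lemma describes Poisson specifications that can be imitated by a frailty. It rests on the classical fact that, for $n<N$, the product of $\Gamma_N$ and an independent $\mathrm{Beta}(n,N-n)$ variable is distributed as $\Gamma_n$.

**Lemma 4.1.** Let $1\le\ell<m\le N$ be integers, and let $(w_n)$ be a probability with support $\{\ell,\dots,m-1\}$. Let $\pi_0,\pi_1,\pi_2,\eta>0$ satisfy $\pi_0+\pi_1+\pi_2=1$ and
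$$N\eta\,(\pi_2-N\eta)=\pi_0\pi_1 .\tag{4}$$
Suppose that $\mathcal S$ has a unit rate Poisson clock and that, for all $n$,
$$g_{0,n}=\pi_0w_n,\qquad g_{1,n}=\pi_1w_n,\qquad g_{2,n}=\pi_2w_n+\eta\big[(n-1)w_{n-1}-nw_n\big].\tag{5}$$
Then $\mathcal S$ is equivalent in Model II to any mixed Poisson specification $\mathcal S'$ in which $K',M'\in\{N,N+1\}$ and
$$1/\xi\sim\sum_n w_n\,\mathrm{Beta}(n,N-n),\qquad a'_N=\pi_0+N\eta,\qquad b'_N=\pi_1+N\eta .$$

By (4) we have $a_N',b_N'\in(0,1)$, so such a specification exists by Lemmas 3.4(i) and 3.5(i). The simplest case can be checked by hand.

**Counter-example 4.2.** Take $x=z=30$ and the following uniform laws.

| | Clock | $X_1$ | $Z_1$ |
|---|---|---|---|
| $\mathcal S$ | Poisson, $\lambda=1$ | $\mathcal U[23,32]$ | $\mathcal U[29,37]$ |
| $\mathcal S'$ | mixed Poisson, $1/\xi\sim\mathcal U[0,1]$ | $\mathcal U[12,16]$ | $\mathcal U[14,17]$ |

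In $\mathcal S$ we have $K,M\in\{1,2\}$, with $a_1=7/9$ and $b_1=1/8$. In $\mathcal S'$ we have $K',M'\in\{2,3\}$, with $a_2'=7/8$ and $b_2'=2/9$. The variables $\Gamma_2/\xi$ and $\Gamma_3/\xi$ have densities $e^{-t}$ and $\frac12(1+t)e^{-t}$. Both specifications therefore give, in Model II,
$$f_{(Y,\Delta)}(t,0)=\tfrac{49}{72}e^{-t},\qquad f_{(Y,\Delta)}(t,1)=\tfrac{2}{72}e^{-t},\qquad f_{(Y,\Delta)}(t,2)=\tfrac{14+7t}{72}e^{-t}.$$
However,
$$\mathbb P[T>t]=\big(1+\tfrac79t\big)e^{-t},\qquad \mathbb P[T'>t]=\big(1+\tfrac7{16}t\big)e^{-t}.$$

In this example the frailty is widely dispersed and the discrepancy is moderate. The main theorem makes the frailty as concentrated, and the discrepancy as large, as possible.

**Theorem 4.3 (Non-identifiability).** Let $x,z>0$ and $\rho\in(0,1)$. In each of the two settings

(i) Model II, with four jump laws in $F_1$ having smooth densities,

(ii) Model I, with four jump laws in $F_2$,

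there exist a Poisson specification $\mathcal S$ and a mixed Poisson specification $\mathcal S'$ that are equivalent, both satisfy (A), and have
$$\operatorname{Var}(\xi)<\rho\,(\mathbb E\xi)^2<\infty,\qquad \sup_{t}|F_T(t)-F_{T'}(t)|>1-\rho,\qquad \mathbb E T'<\rho\,\mathbb E T .\tag{6}$$

Settings (i) and (ii) fall under assumptions (H1) and (H2.i) of [8]. These are the two cases in which [8] obtains identification from Model I. In particular, the law of $T$ under $\mathcal S$ is identified if the clock is known to be Poisson. No test of the Poisson assumption has power above its level against $\mathcal S'$.

**Corollary 4.4 (Lower bound).** Fix $\rho>0$ and one of the two settings of Theorem 4.3. Let $\mathcal C_\rho$ be the set of mixed Poisson specifications of that setting that satisfy (A) and $\operatorname{Var}(\xi)\le\rho(\mathbb E\xi)^2<\infty$. Every sequence of estimators $\widehat F_n$ based on $n$ independent copies of $(Y,\Delta)$ satisfies
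$$\sup_{\mathcal S\in\mathcal C_\rho}\ \limsup_{n\to\infty}\ \mathbb E_{\mathcal S}\,\|\widehat F_n-F_T\|_\infty\ \ge\ \frac12 .$$
The constant estimator $\widehat F_n\equiv1/2$ attains this bound.

**Remark 4.5.** Peterson's bounds $\mathbb P[Y\le t,\,T\le C]\le F_T(t)\le \mathbb P[Y\le t]$ show that equivalent specifications satisfy $\|F_T-F_{T'}\|_\infty\le\mathbb P[T>C]$. Heavy censoring is therefore necessary in (6).

At any level of censoring, one can still approach a fraction $1/e$ of this maximal gap. Take $K,M\in\{1,2\}$, with $h_1=h\in(0,1)$ and
$$k_1=k=\frac{N(1-h)}{h+N(1-h)},\qquad N\ge 2 .$$
Lemma 4.1 applies with $w_1=1$ and $\eta=(1-h)(1-k)$, and it gives $a'_N=k$. By (8) below,
$$\mathbb P[T>t]=(1+(1-h)t)e^{-t},\qquad \mathbb P[T'>t]=(1+kt/N)e^{-t}.$$
As $N\to\infty$, the censoring probability tends to $1-h$ and the gap tends to $(1-h)/e$.

In setting (i) of Theorem 4.3, our jumps are too small to cross a threshold at once. The next result shows that some restriction of this kind is needed when ties are recorded.

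**Proposition 4.6.** Let a Poisson specification with $pq=0$ and a mixed Poisson specification be equivalent in Model II. If $h_1k_1>0$ and $h_1'k_1'>0$, then $\xi=\lambda$ almost surely.

## 5 Identifiability with inhomogeneous and renewal clocks

**Theorem 5.1 (Inhomogeneous Poisson clock).** Consider Model I and the class of all inhomogeneous Poisson specifications, with arbitrary jump laws. Let $\mathcal S$ belong to this class.

(i) If $Y$ and $\Delta$ are not independent, then every equivalent $\mathcal S'$ satisfies $(1-p'q')\Lambda'=(1-pq)\Lambda$.

(ii) If $Y$ and $\Delta$ are independent, then $\Lambda$ is not identified up to a constant factor. If moreover $\mathbb P[T>C]>0$, the law of $T$ is not identified.

(iii) If $\mathcal S$ satisfies (A), then every equivalent $\mathcal S'$ has $\Lambda'=\Lambda$, the same sequence $(a_n)$, and hence the same law of $T$.

Since $\Lambda$ is free, the law of $T$ in (iii) can be any continuous law on $(0,\infty)$ with unbounded support.

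The argument of [8] reads the intensity from the limit of the hazard function of $Y$, and an unknown $\Lambda$ can change that function at will. We use instead the plane curve traced by the two sub-survival functions, which does not depend on $\Lambda$. We show that its analytic continuation determines its parametrization. The tools come from the factorization theory of entire functions. See [6] for common right factors, and [9, 13] for related primeness results and the use of Wiman's theorem.

**Theorem 5.2 (Renewal clock).** Let $\mathcal S$ and $\mathcal S'$ be renewal specifications. Assume one of the following.

(i) They are equivalent in Model I, and $\mathcal S$ satisfies (A) with $X_1$ in $F_1$. Nothing is assumed on the jump laws of $\mathcal S'$.

(ii) They are equivalent in Model II, $h_1k_1>0$ and $h_1'k_1'>0$.

Then they have the same spacing law and the same law of $(J,\Delta)$. If $\mathcal S$ satisfies (A), they also have the same law of $T$.

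Case (ii) covers all jump laws with unbounded support, such as the exponential laws fitted in [8].

**Remark 5.3.** The Poisson specifications of Counter-example 4.2 and Theorem 4.3(i) satisfy the assumptions of Theorems 5.1(iii) and 5.2(i). Without recorded ties, their survival function is thus identified among all inhomogeneous Poisson specifications, and also among all renewal specifications. It is not identified among mixed Poisson specifications, even with recorded ties.

Two questions are left open. We do not know whether the conditions of Theorem 5.2 can be replaced by (A) alone. Nor do we know whether a Poisson specification with exponential jumps can be equivalent in Model I to one with a non-degenerate frailty.

## 6 Appendix: proofs

### Proof of Lemma 3.1

By [7, Lemma 4.1], for non-negative i.i.d. variables and any $y\ge0$, the sequence $\mathbb P[X_1+\dots+X_n\le y]^{1/n}$ is non-increasing. Letting $y\uparrow x$, the same holds for $a_n^{1/n}$. A zero jump cannot cause a crossing, so for $n\ge1$,
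$$p\,a_n\le a_{n+1}\le a_n\,a_n^{1/n}\le a_na_1 .$$
This gives (i), (ii) and $a_n\ge p^n$.

For every $s>0$ we have $a_n\le e^{sx}(\mathbb Ee^{-sX_1})^n$. Taking $n$-th roots, then $n\to\infty$ and $s\to\infty$, gives $a_n^{1/n}\to p$. The ratio limit follows from the display. ∎

### Proof of Lemma 3.2

If $m=\infty$, all $a_n$ and $b_n$ are positive. By (1) and Lemma 3.1(iii), $\gamma=p(1-q)/(1-pq)$, which vanishes exactly when $p=0$.

If $m<\infty$, then $a_mb_m=0$ and $g_{0,m}=a_mb_{m-1}$. Thus $\gamma=0$ if and only if $a_m=0$. If $a_m=0$, then $p=0$, and $a_n>0$ implies $n<m$, hence $b_n>0$. Conversely, (A) and $a_mb_m=0$ force $a_m=0$. ∎

### Proof of Lemma 3.4

It suffices to construct, for some threshold, laws on a finite set of positive atoms that have the required window and satisfy the sign conditions. The atoms must not depend on $\theta$, and the weights must be continuous in $\theta$.

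Indeed, we can then lower the threshold slightly, so that no sum of at most $m$ atoms equals it and no crossing event changes. Replacing the atoms by narrow smooth bumps leaves the crossing probabilities unchanged. Rescaling the threshold to 1 gives the family $f_\theta$.

Below, $S_n$ is the sum of $n$ jumps.

**(i)** Take threshold 1 and atoms $1/\ell$ and $1/(\ell+1)$, with weights $\theta$ and $1-\theta$, $\theta\in[0,1]$. Then $\mathbb P[S_\ell<1]=1-\theta^\ell$.

**(ii)** Take threshold $m$. Choose $\alpha_\ell,\dots,\alpha_{m-1}$ such that $1,\alpha_\ell,\dots,\alpha_{m-1}$ are linearly independent over $\mathbb Q$, and put
$$e_i=\frac{m-i}{i}+\alpha_i,\qquad \bar e_i=\frac{m-i}{i}-(i-1)\alpha_i .$$
We take the $\alpha_i$ so small that all these numbers lie in $(0,\frac m{\ell-1}-1)$. Give weight $\theta_i\varepsilon^{e_i}$ to the atom $1+e_i$, weight $\theta_i\varepsilon^{\bar e_i}$ to the atom $1+\bar e_i$, and the remaining mass to the atom $1$. Then $S_{\ell-1}<m\le S_m$ surely.

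Fix $\ell\le n<m$. A sequence of $n$ atoms with sum $S_n$ has probability $O(\varepsilon^{S_n-n})$. Among the sequences with $S_n\ge m$, only those with $S_n=m$ therefore contribute at order $\varepsilon^{m-n}$.

Suppose that such a sequence contains $\nu_i$ copies of $1+\bar e_i$. By rational independence it contains $(i-1)\nu_i$ copies of $1+e_i$. Hence
$$\sum_i i\nu_i\le n,\qquad \sum_i(m-i)\nu_i=m-n .$$
Any $i$ with $\nu_i\ge1$ satisfies both $i\le n$ and $i\ge n$. Thus $\nu_n=1$ and the other $\nu_i$ vanish. It follows that
$$\varepsilon^{-(m-n)}\,\mathbb P[S_n\ge m]\longrightarrow n\theta_n^n,$$
uniformly for $\theta$ in a compact set. Choose $0<\theta_n^-<\theta_n^+$ so that the prescribed limit lies strictly between $n(\theta_n^-)^n$ and $n(\theta_n^+)^n$. The sign conditions then hold for small $\varepsilon$.

**(iii)** Give weight $\theta_i\varepsilon^{B_i/i}$ to the atom $1/i$ for $\ell\le i<m$, and the remaining mass to $1/(\ell-1)$. Take the threshold just above 1, so that for $n\le m$ it has not been crossed exactly when $S_n\le1$. We have $S_{\ell-1}\le1<S_m$ surely.

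Fix $\ell\le n<m$. By strict convexity there is $\sigma$ with $B_i\ge B_n+\sigma(i-n)$ for $\ell-1\le i<m$, with equality only at $i=n$. Taking $i=\ell-1$ shows that $\sigma n>B_n$. If $\sum_{j=1}^n1/i_j\le1$, then
$$\sum_{j=1}^n\frac{B_{i_j}}{i_j}\ \ge\ n\sigma-(\sigma n-B_n)\sum_{j=1}^n\frac1{i_j}\ \ge\ B_n,$$
with equality only when all $i_j$ equal $n$. Hence $\varepsilon^{-B_n}\mathbb P[S_n\le1]\to\theta_n^n$ uniformly on compact sets, and we conclude as in (ii). ∎

### Proof of Lemma 3.5

We use the Poincaré–Miranda theorem on a finite or countable product of non-degenerate compact intervals $[\theta_n^-,\theta_n^+]$. If continuous functions $\Psi_n$ satisfy $\Psi_n\le0$ on $\{\theta_n=\theta_n^-\}$ and $\Psi_n\ge0$ on $\{\theta_n=\theta_n^+\}$, then they have a common zero.

To see this, consider the map whose $n$-th coordinate is the projection of $\theta_n-\Psi_n(\theta)$ onto $[\theta_n^-,\theta_n^+]$. It has a fixed point by the Schauder–Tychonoff theorem, and the sign conditions force every $\Psi_n$ to vanish there. The sign of any $\Psi_n$ may of course be reversed. Part (i) follows at once.

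For (ii), add to $Q$ the coordinates
$$\theta_n\in\big[\tilde c_n,\ n(n+1)\tilde c_n^{\,1/n}\big],\qquad n\ge m .$$
Let $f^0_\theta$ equal $\theta_n$ on $[\frac1{n+1},\frac1n)$ for $n\ge m$, and $0$ elsewhere. By (3), $\theta_{n+1}\le\tilde c_n\le\theta_n$. So $f_\theta^0$ is positive and non-decreasing on $(0,1/m)$, and its mass $\sigma_\theta$ is at most $(m+1)\kappa^{1/m}$. For small $\kappa$, put
$$\varphi_\theta=f^0_\theta+(1-\sigma_\theta)f_\theta .$$
This is a probability density. By dominated convergence, it is $L^1$-continuous in $\theta$ for the product topology.

For $n<\ell$ we have $c_n(\varphi_\theta)=1$. For $\ell\le n<m$ we have $|c_n(\varphi_\theta)-c_n(f_\theta)|\le2n\sigma_\theta$. By compactness of the faces of $Q$, the strict sign conditions persist for $c_n(\varphi_\theta)-\tilde c_n$ when $\kappa$ is small.

For $n\ge m$, the event $S_n<1$ requires some jump to be smaller than $1/n$, and it occurs if all $n$ jumps are. Therefore
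$$\Big(\frac{\theta_n}{n(n+1)}\Big)^n\le c_n(\varphi_\theta)\le\theta_n ,$$
which gives the sign conditions in the new coordinates. Some $\varphi=\varphi_\theta$ thus has crossing sequence $(\tilde c_n)$.

It remains to check the monotonicity required in $F_2$. Write $\varphi=f^0+f^1$, where $f^1\ge0$ is supported in $[1/m,\infty)$. The function $f^0$ is a positive mixture of indicators of intervals $(u,1/m)$ with $u\ge0$. A convolution of $i$ such indicators is symmetric and unimodal about a point at least $i/(2m)$. So $(f^0)^{*i}$ is non-decreasing on $(-\infty,1]$ when $i\ge2m$. On $[0,1]$,
$$\varphi^{*3m}=\sum_{j=0}^{m}\binom{3m}{j}(f^1)^{*j}*(f^0)^{*(3m-j)},$$
and every term is non-decreasing there. ∎

### Proof of Lemma 4.1

For purely imaginary $s$, put $\mu_n=\mathbb E\,\Gamma_n^s$ and $\mu=\sum_nw_n\mu_n$. We have
$$s\mu_n=n(\mu_{n+1}-\mu_n).\tag{7}$$
By (5) and (7), under $\mathcal S$,
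$$\big(\mathbb E[Y^s;\Delta=\delta]\big)_{\delta=0,1,2}=\mu\cdot(\pi_0,\ \pi_1,\ \pi_2+\eta s).$$

By (4), $a_N'b_N'=\pi_0\pi_1+N\eta(\pi_0+\pi_1+N\eta)=N\eta$. Hence
$$g'_{0,N}=\pi_0,\qquad g'_{1,N}=\pi_1,\qquad g'_{2,N}=\pi_2-N\eta,\qquad g'_{2,N+1}=N\eta .$$
Moreover $\mathbb E\,\xi^{-s}=\mu/\mu_N$, and (7) gives
$$(\pi_2-N\eta)\mu_N+N\eta\,\mu_{N+1}=(\pi_2+\eta s)\mu_N .$$
The three transforms are therefore the same under $\mathcal S'$. They determine the law of $(\log Y,\Delta)$. ∎

We record a consequence of this computation. For $j\ge0$, the variable $\Gamma_{N+j}/\xi$ has transform $\mu\prod_{i=0}^{j-1}\big(1+\frac s{N+i}\big)$. By (7),
$$\Big(1+\frac s{N+i}\Big)\mu_n=\Big(1-\frac n{N+i}\Big)\mu_n+\frac n{N+i}\,\mu_{n+1}.\tag{8}$$
Since $m\le N$, induction on $j$ shows that
$$\Gamma_{N+j}/\xi\ \text{ is a mixture of }\Gamma_\ell,\dots,\Gamma_{m-1+j}\text{ with strictly positive weights }\omega_{j,n}.\tag{9}$$

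### Proof of Theorem 4.3

Choose $\ell\ge3$ with $1/(\ell-2)<\rho$. Then choose $m\ge \ell+2$ so large that $\ell/m<\rho$ and $\|F_{\Gamma_\ell}-F_{\Gamma_m}\|_\infty>1-\rho$. Put $D=m-\ell$. Let $\varepsilon\downarrow0$ through reciprocals of integers, and let $N=\varepsilon^{-D}$.

**Step 1. Solving (4) and (5).** Both relations are preserved when $(\pi_0,\pi_1,\pi_2,\eta)$ is multiplied by a constant and $(w_n)$ is divided by it. Summing (5) gives $(\pi_0+\pi_1+\pi_2)\sum_nw_n=1$. We may therefore ignore the two normalizations and restore them afterwards.

For positive unknowns $v,u_\ell,\dots,u_{m-1}$, and with $u_{\ell-1}=0$, put
$$\pi_0=1,\qquad \pi_1=\varepsilon^{2D+1}v,\qquad \pi_2=\varepsilon^D(v+\varepsilon),\qquad \eta=\varepsilon^{2D}v,\qquad y_n=\varepsilon^{m-n}u_n .$$
Then (4) holds identically. Define the laws of $K$ and $M$ by $h_n=k_n=0$ for $n<\ell$, by $h_m=k_m=1$, and by
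$$h_n=\frac{y_n}{y_n+1},\qquad k_n=\frac{y_n}{y_n+\pi_1}\qquad(\ell\le n<m).$$
For $\ell\le n<m$ let
$$w_n=\frac{r_{n-1}\,y_n}{(y_n+1)(y_n+\pi_1)}=\frac{r_n\,y_n}{\pi_1},$$
and let $w_n=0$ otherwise. By (1), $g_{0,n}=w_n$ and $g_{1,n}=\pi_1w_n$ for all $n$. Also $g_{2,n}=y_nw_n$ for $\ell\le n<m$, and $g_{2,m}=r_{m-1}=\pi_1w_{m-1}/y_{m-1}$.

Only the last relation in (5), for $\ell\le n\le m$, remains to be satisfied. At $n=m$ it reads
$$(m-1)u_{m-1}=1 .\tag{10}$$
For $\ell\le n<m$, the two expressions of $w_n$ give
$$\frac{w_{n-1}}{w_n}=\frac{y_{n-1}}{\pi_1}(1+y_n)\Big(1+\frac{\pi_1}{y_n}\Big).$$
After division by $\varepsilon^{m-n}w_n$, the relation becomes
$$u_n=\varepsilon^{n-\ell}\big(v+\varepsilon-n\varepsilon^Dv\big)+(n-1)u_{n-1}\big(1+\varepsilon^{m-n}u_n\big)\Big(1+\varepsilon^{D+1+n-\ell}\frac v{u_n}\Big).\tag{11}$$

Equations (10) and (11) form a smooth system of $D+1$ equations in $D+1$ unknowns. At $\varepsilon=0$ it reduces to the non-singular linear system
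$$u_\ell=v,\qquad u_n=(n-1)u_{n-1}\quad(\ell<n<m),\qquad (m-1)u_{m-1}=1 .$$
Its solution is $u_n^0=(n-1)!/(m-1)!$ and $v^0=u^0_\ell$. By the implicit function theorem, the system has a positive solution for small $\varepsilon$, which converges to this one.

**Step 2. The jump laws.** For $\ell\le n<m$ we have
$$h_n\sim u_n^0\,\varepsilon^{m-n},\qquad 1-k_n\sim \frac{v^0}{u_n^0}\,\varepsilon^{D+1+n-\ell}.$$
Thus $1-a_n\sim u_n^0\varepsilon^{m-n}$, and $b_n$ is asymptotic to a positive multiple of $\varepsilon^{B_n}$, where
$$B_n=\sum_{i=\ell}^n(D+1+i-\ell).$$
This sequence is increasing and strictly convex. By Lemma 3.4(ii) and (iii), $(a_n)$ and $(b_n)$ are stable for small $\varepsilon$. The sequences $(a_n')$ and $(b_n')$ of Lemma 4.1 are stable by Lemma 3.4(i).

Lemma 3.5(i) now provides four smooth densities in $F_1$. By Lemma 4.1, the resulting specifications are equivalent in Model II. In each of them, censoring has positive probability and the two crossing sequences first vanish at the same index. So both satisfy (A).

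**Step 3. The inequalities (6).** As $\varepsilon\to0$, we have $\mathbb P[K=m,\,M=\ell]\to1$. Hence $T$ converges to $\Gamma_m$ in total variation, and $\mathbb ET\to m$.

After normalization, $w_\ell\ge g_{0,\ell}\to1$. By (8), $T'$ is a mixture of $\Gamma_\ell,\dots,\Gamma_m$ in which $\Gamma_\ell$ has weight at least $w_\ell(1-\ell/N)$. Hence $T'$ converges to $\Gamma_\ell$ in total variation, and $\mathbb ET'\to\ell$.

Finally,
$$\mathbb E\xi=\sum_nw_n\frac{N-1}{n-1},\qquad \mathbb E\xi^2=\sum_nw_n\frac{(N-1)(N-2)}{(n-1)(n-2)},$$
so that $\operatorname{Var}(\xi)/(\mathbb E\xi)^2\to1/(\ell-2)$. Therefore (6) holds for small $\varepsilon$, which proves (i).

**Step 4. Passing to the class $F_2$.** Fix a pair as above and keep its frailty $\xi$. Let $d_0=1$, and let $d_1,d_2,\dots$ be positive numbers with $d_1\le\frac12\min(a_N',b_N')$ and $d_{j+1}\le d_j/2$. Keep the crossing sequences of $\mathcal S'$ up to index $N$, and continue them by
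$$\tilde a'_{N+j}=\tilde b'_{N+j}=d_j\qquad(j\ge1).$$
Let $(\tilde J',\Delta)$ be the minimum and the Model I indicator of two independent counts with these tails.

By (9), the observation $(\Gamma_{\tilde J'}/\xi,\Delta)$ has the law of $(\Gamma_I,\Delta)$, where $(I,\Delta)$ is independent of $(\Gamma_n)$ and
$$\mathbb P[I=n\mid \tilde J'=N+j,\ \Delta]=\omega_{j,n}.$$
Put $\tilde r_n=\mathbb P[I>n]>0$ and $\tilde g_{0,n}=\mathbb P[I=n,\Delta=0]$. Define $(\tilde a_n)$ and $(\tilde b_n)$ from these quantities by (2), starting from $\tilde a_0=\tilde b_0=1$. Then $\tilde a_n\tilde b_n=\tilde r_n$ and $\tilde a_n\tilde b_{n-1}=\tilde r_n+\tilde g_{0,n}$.

A unit rate Poisson specification with crossing sequences $(\tilde a_n),(\tilde b_n)$ is therefore equivalent in Model I to a mixed one with frailty $\xi$ and crossing sequences $(\tilde a_n'),(\tilde b_n')$. It remains to choose $(d_j)$ so that Lemma 3.5(ii) applies to all four sequences.

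We have $\tilde a_n=\tilde b_n=1$ for $n<\ell$. Without the perturbation, $(I,\Delta)$ has the law of $(J,\Delta)$ under $\mathcal S$, because a mixture of the $\Gamma_n$ determines its weights. Hence, as $d_1\to0$ and uniformly in the other $d_j$,
$$\tilde a_n\to a_n>0,\qquad \tilde b_n\to b_n>0\qquad(n\le m-1).$$
From now on $d_1$ is so small that $\tilde a_{m-1}\ge a_{m-1}/2$ and $\tilde b_{m-1}\ge b_{m-1}/2$.

Let $n=m-1+j$. Since $I\le m-1+\tilde J'-N$, we have
$$\tfrac34\,\omega_{j+1,n+1}\ \tilde a'_{N+j}\tilde b'_{N+j}\ \le\ \tilde r_n\ \le\ \tilde a'_{N+j}\tilde b'_{N+j}\qquad(j\ge0),$$
$$\tfrac12\,\omega_{j,n}\ \tilde a'_{N+j}\tilde b'_{N+j-1}\ \le\ \tilde r_n+\tilde g_{0,n}\ \le\ \tilde a'_{N+j}\tilde b'_{N+j-1}\qquad(j\ge1).$$
The lower bounds come from the events $\{\tilde J'=N+j+1,\ I=n+1\}$ and $\{\tilde J'=N+j,\ \Delta=0,\ I=n\}$.

So $\tilde r_n$ is comparable to $d_j^2$, and $\tilde r_n+\tilde g_{0,n}$ is comparable to $d_jd_{j-1}$. The constants depend on $j$ but not on the sequence $(d_i)$. By (2), both $\tilde a_n/\tilde a_{n-1}$ and $\tilde b_n/\tilde b_{n-1}$ are comparable to $d_j/d_{j-1}$. Hence there are constants $A_j\ge1$, independent of $(d_i)$, such that
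$$A_j^{-1}d_j\le \tilde a_{m-1+j},\ \tilde b_{m-1+j}\le A_jd_j\qquad(j\ge1).$$

Choose $d_1$ so small that the closeness conditions of Lemma 3.5(ii) hold for the four sequences. Then choose $d_2,d_3,\dots$ successively, each so small that the corresponding inequality (3) holds for the four sequences. This gives four laws in $F_2$, and both specifications satisfy (A).

By (3), the added tails decrease at least geometrically. So $\sum_n|\tilde a_n-a_n|$ and $\sum_n|\tilde a_n'-a_n'|$ tend to $0$ with $d_1$. The laws and means of the two survival times thus converge to those of the original pair. The strict inequalities (6) persist for small $d_1$. ∎

### Proof of Corollary 4.4

Apply Theorem 4.3 with any $\rho_1<\min(\rho,1)$. Both specifications belong to $\mathcal C_\rho$, and $\widehat F_n$ has the same law under both. By the triangle inequality, the two risks add up to at least $1-\rho_1$ for every $n$. One of them therefore has upper limit at least $(1-\rho_1)/2$. Let $\rho_1\to0$. ∎

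### Proof of Proposition 4.6

As $t\to0$, we have $h_1'\,\mathbb E[1-e^{-\xi t}]\le\mathbb P[Y\le t]=O(t)$. By Fatou's lemma, $\mathbb E\xi<\infty$. Dominated convergence then gives $\mathbb P[\tau_1'\le t]\sim t\,\mathbb E\xi$ and $\mathbb P[\tau_2'\le t]=o(t)$. Comparing the sub-distribution functions near $0$ yields
$$\lambda\,(h_1,\,k_1,\,h_1k_1)=\mathbb E\xi\cdot(h_1',\,k_1',\,h_1'k_1').$$
As in the capture–recapture formula, multiply the first two coordinates and divide by the third. This gives $\mathbb E\xi=\lambda$.

By Lemma 3.1(iii), $r_n^{1/n}\to pq=0$. Hence, as $t\to\infty$,
$$\mathbb Ee^{-\xi t}\le\mathbb P[Y>t]=e^{-\lambda t}\sum_nr_n\frac{(\lambda t)^n}{n!}=e^{-\lambda t+o(t)} .$$
So $\xi\ge\lambda$ almost surely, and therefore $\xi=\lambda$. ∎

### An auxiliary lemma

An entire function $f$ is of *minimal type* if $|f(u)|\le e^{o(|u|)}$ as $|u|\to\infty$. We use four classical facts.

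**(a)** A function $f$ of minimal type that is $O(e^{-cu})$ on $[0,\infty)$, for some $c>0$, vanishes identically. Indeed, termwise integration of its Taylor series continues its Laplace transform to $\mathbb C\setminus\{0\}$, with limit $0$ at infinity. The decay makes the transform holomorphic at $0$ as well, so it is zero.

**(b)** Let $\chi$ be a non-constant entire function. If the numbers of solutions of $\chi=0$ and of $\chi=1$ in $|u|\le r$ are $o(r)$, then $\chi$ is of minimal type. This follows from Nevanlinna's second main theorem and the inequality $\log\max_{|u|=r}|\chi|\le3T(2r,\chi)$ [11, Chapters 1–2].

**(c)** (Pólya [15].) If $f$ and $\chi$ are entire, $\chi$ is transcendental and $f\circ\chi$ has finite order, then $f$ has order zero.

**(d)** (Wiman [3, Chapter 3].) A non-constant entire function $f$ of order less than $1/2$ satisfies $\limsup_{r\to\infty}\min_{|u|=r}|f(u)|=\infty$.

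**Lemma 6.1.** Let $E_0,E_1$ be linearly independent functions of minimal type, and put $H_\delta(u)=e^{-u}E_\delta(u)$. If $H_\delta=\Phi_\delta\circ\chi$ for $\delta=0,1$, with $\Phi_0,\Phi_1,\chi$ entire, then $\chi$ is a polynomial of degree one.

*Proof.* The function $H_0$ is not identically zero and is $O(e^{-u/2})$ on $[0,\infty)$. So $\Phi_0$ and $\chi$ are non-constant.

For any $v\in\mathbb C$, some non-trivial combination $\beta_0\Phi_0+\beta_1\Phi_1$ vanishes at $v$. The zeros of $\chi-v$, counted with multiplicity, are then among those of $\beta_0E_0+\beta_1E_1\not\equiv0$. By Jensen's formula, their number in $|u|\le r$ is $o(r)$. By (b), $\chi$ is of minimal type.

Suppose that $\chi$ is transcendental. By (c) and (d), there are arbitrarily large circles about $0$ on which $|\Phi_0|>\sup_{[0,\infty)}|H_0|$. The connected set $\chi([0,\infty))$ avoids these circles, so it is bounded. The cluster set of $\chi(u)$ as $u\to+\infty$ is connected and consists of zeros of $\Phi_0$, so it is a single point $v$. If $\nu$ is the order of this zero, then
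$$|\chi(u)-v|^\nu=O(|H_0(u)|)=O(e^{-u/2}).$$
By (a), $\chi\equiv v$, a contradiction.

Suppose that $\chi$ is a polynomial of degree $d\ge2$. Near infinity, $\chi$ is a constant multiple of the $d$-th power of a univalent function $u+O(1)$. For large $|u|$ and each $d$-th root of unity $\zeta$, there is thus a point $u_\zeta=\zeta u+O(1)$ with $\chi(u_\zeta)=\chi(u)$. The roots of unity sum to zero, so some $\zeta$ has $\operatorname{Re}(\zeta u)\ge0$. For this $\zeta$,
$$|H_0(u)|=|H_0(u_\zeta)|\le e^{o(|u|)} .$$
So $H_0$ is of minimal type, and (a) gives $H_0\equiv0$, a contradiction. ∎

### Proof of Theorem 5.1

**(i)** Delete the points of the clock at which both jumps are zero. The remaining points form a Poisson process with mean function $(1-pq)\Lambda$, and they carry i.i.d. marks independent of their positions. Let $J^*$ be the rank of $Y$ among these points. Then
$$\mathbb P[Y>t,\Delta=\delta]=H_\delta\big((1-pq)\Lambda(t)\big),$$
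where
$$H_\delta(u)=e^{-u}E_\delta(u),\qquad E_\delta(u)=\sum_{n\ge0}\mathbb P[J^*>n,\Delta=\delta]\frac{u^n}{n!}.\tag{12}$$

On $\{J^*>n\}$, a sum of $n$ strictly positive i.i.d. variables is less than $x+z$. By Lemma 3.1(iii), $\mathbb P[J^*>n]^{1/n}\to0$, so $E_0$ and $E_1$ are of minimal type. They are linearly independent, because $Y$ and $\Delta$ are not independent. The same statements hold for $\mathcal S'$.

The function $S=H_0+H_1$ has a strictly negative derivative on $(0,\infty)$. It satisfies $S(0)=1$ and $\log S(u)\sim-u$ as $u\to\infty$. Hence $\psi=(S')^{-1}\circ S$ is a real analytic increasing bijection of $(0,\infty)$, with $\psi(0+)=0$ and $\psi(u)\sim u$ at infinity. Write $H=(H_0,H_1)$. Since $\Lambda$ takes all positive values, equivalence gives
$$(1-p'q')\Lambda'=\psi\big((1-pq)\Lambda\big),\qquad H=H'\circ\psi\ \text{ on }(0,\infty).$$
The second identity extends to a complex neighbourhood of $u=1$. It suffices to show that $\psi$ is affine.

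We use the classical analytic configuration [18, §§2–3]. The irreducible germs of analytic curves in $\mathbb C^2$ form a disjoint union of Riemann surfaces, whose local coordinates are the injective Puiseux parametrizations. The map $\Phi$ that sends a germ to its centre is holomorphic.

Let $\chi(u)$ be the germ traced by $H$ near the point $u\in\mathbb C$, and define $\chi'$ from $H'$ in the same way. These maps are holomorphic, and
$$H=\Phi\circ\chi,\qquad H'=\Phi\circ\chi',\qquad \chi=\chi'\circ\psi\ \text{ near }1 .\tag{13}$$
In particular, $\chi$ and $\chi'$ take values in the same connected Riemann surface $\mathcal R$.

The surface $\mathcal R$ is not compact, since $\Phi$ is non-constant on it. Its universal cover is not the disc, by Liouville's theorem applied to a lift of $\chi$. By uniformization, the cover is $\mathbb C$. Compose $\Phi$ with the covering map, and lift $\chi$ and $\chi'$ so that $\chi(1)=\chi'(\psi(1))$. Then (13) holds with entire maps.

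By Lemma 6.1, $\chi$ and $\chi'$ have degree one. So $\psi$ is affine near $1$, and hence on $(0,\infty)$. Its behaviour at $0$ and at infinity gives $\psi(u)=u$.

**(ii)** For $N\ge1$, take $M'=N$ and $K'\in\{N,N+1\}$ with $\mathbb P[K'=N]=\mathbb P[\Delta=1]$. This is obtained with $Z_1'=z/N$ and a suitable law for $X_1'$ on $\{x/(N+1),\,x/N\}$. Take $\Lambda_N=F_{\Gamma_N}^{-1}\circ F_Y$.

The observed time then has law $F_Y$ and is independent of the indicator. All these specifications are therefore equivalent to $\mathcal S$. The functions $\Lambda_1$ and $\Lambda_2$ are not proportional, since $\Gamma_2$ is not exponentially distributed. Moreover,
$$\sup_t\big(F_Y(t)-F_{T'}(t)\big)=\mathbb P[\Delta=0]\,e^{-N}\frac{N^N}{N!},$$
which depends on $N$ when $\mathbb P[\Delta=0]>0$.

**(iii)** For $n<j$ we have $\mathbb P[\tau_n>t]/\mathbb P[\tau_j>t]\to0$ as $t\to\infty$. Given $Y>t$, the index $J$ therefore tends to $m$ in probability, and
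$$\mathbb P[\Delta=0\mid Y>t]\longrightarrow\gamma .$$
By Lemma 3.2, (A) is thus a property of the law of $(Y,\Delta)$, and it implies that $Y$ and $\Delta$ are dependent.

So $\mathcal S'$ satisfies (A) as well. Then $p=p'=0$, and (i) gives $\Lambda'=\Lambda$ and $H'=H$. Now $J^*=J$, so the coefficients in (12) determine the law of $(J,\Delta)$. Formula (2) determines $a_n$ for $n\le m$, and $a_m=0$ if $m<\infty$. ∎

### Proof of Theorem 5.2

Let $\phi$ and $\phi'$ be the Laplace transforms of the spacings. They are decreasing bijections from $[0,\infty)$ onto $(0,1]$. Put $G_\delta(u)=\sum_ng_{\delta,n}u^n$ and $G=\sum_\delta G_\delta$. Since $\mathbb E[e^{-sY};\Delta=\delta]=G_\delta(\phi(s))$, equivalence means that
$$G_\delta\circ\phi=G_\delta'\circ\phi'\qquad\text{for every }\delta .\tag{14}$$
It suffices to prove $\phi=\phi'$. The law of $(J,\Delta)$ then follows from (14). Under (A), the sequence $(a_n)$ follows from (2), as in the previous proof.

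**(i)** Here $2\le m<\infty$ and $g_{0,m}=0$. Some $g_{0,n}$ with $n<m$ is positive, so $b_{m-1}<1$. By Lemma 3.1(i), $b_{m-1}<b_{m-2}$, and hence $g_{0,m-1}>0$. Thus $G$ and $G_0$ are polynomials of degrees $m$ and $m-1$.

Let $R=1/(p'q')\in(1,\infty]$. We have
$$G'(u)=1+(u-1)\sum_{n\ge0}r_n'u^n .$$
By Lemma 3.1(iii), this function is analytic on $(0,R)$ and tends to infinity as $u\uparrow R$. Put $\psi=G^{-1}\circ G'$ on $(0,R)$. By (14), $\phi=\psi\circ\phi'$, and $G_0'=G_0\circ\psi$ on $(0,1)$, hence on $(0,R)$. For some $c>0$, therefore,
$$\psi(u)\to\infty\quad\text{and}\quad\frac{G_0'(u)}{G'(u)}\sim\frac c{\psi(u)}\qquad\text{as }u\uparrow R .\tag{15}$$

Suppose that $m'=\infty$. By (1), $g_{0,n}'\ge k_n'r_n'\ge k_n'\,\mathbb P[J'=n+1]$, and $k_n'\to1-q'>0$. Any fixed partial sum of $G'$ is $o(G'(u))$ as $u\uparrow R$. So $uG_0'(u)/G'(u)$ stays bounded away from $0$, and (15) gives $\psi(u)=O(u)$. This forces $R=\infty$ and $G'(u)=O(u^m)$, which contradicts $m'=\infty$.

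Hence $m'<\infty$ and $R=\infty$. By (15), $g'_{0,m'}=0$. As for $\mathcal S$, the polynomials $G'$ and $G_0'$ have degrees $m'$ and $m'-1$.

The degree of the field extension $\mathbb C(u)/\mathbb C(G,G_0)$ divides both $m$ and $m-1$, so it equals 1. Thus $u$ is a rational function of $G(u)$ and $G_0(u)$. Substituting $\psi(u)$ for $u$ shows that $\psi$ is a rational function of $G'$ and $G'_0$, hence rational. By symmetry, so is $\psi^{-1}$.

Therefore $\psi$ is a Möbius transformation. It fixes $0$, $1$ and $\infty$, so it is the identity, and $\phi=\phi'$.

**(ii)** Put
$$V(u)=(G_1+G_2,\ G_0+G_2,\ G_2)(u)=\sum_{n\le m}r_{n-1}\,(h_n,\,k_n,\,h_nk_n)\,u^n .$$
The first coordinate of $V'$ is invertible near $0$, because $h_1'>0$. By (14), there is a function $\psi$, analytic near $0$ with $\psi(0)=0$, such that $\phi'(s)=\psi(\phi(s))$ for large $s$ and $V=V'\circ\psi$ near $0$.

Write $\psi(u)=\psi_1u+O(u^2)$. The coefficients of $u$ give
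$$(h_1,k_1,h_1k_1)=\psi_1\,(h_1',k_1',h_1'k_1').$$
Hence $\psi_1=1$, $h_1'=h_1$ and $k_1'=k_1$.

Suppose that $\psi(u)=u+cu^n+O(u^{n+1})$ with $n\ge2$. The coefficients of $V$ and $V'$ agree below order $n$, so $r_{n-1}=r'_{n-1}$. At order $n$ they differ by $c\,(h_1,k_1,h_1k_1)$. If $r_{n-1}=0$, both coefficients vanish and $c=0$. Otherwise, with $\sigma=c/r_{n-1}$,
$$h_n-h_n'=\sigma h_1,\qquad k_n-k_n'=\sigma k_1,\qquad h_nk_n-h_n'k_n'=\sigma h_1k_1 .$$
The first two relations give $h_nk_n-h_n'k_n'=\sigma(h_nk_1+k_n'h_1)$. By Lemma 3.1(ii),
$$h_nk_1+k_n'h_1\ge2h_1k_1>h_1k_1,$$
so the third relation forces $\sigma=0$.

By induction, $\psi$ is the identity. Thus $\phi=\phi'$ for large $s$, and by analyticity for all $s>0$. ∎
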